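# When Does Target-Guided Selection Forget the Target?

Claude

*Autonomous unpublished manuscript*

## Abstract

Target-guided selection borrows from a large contaminated source by keeping the observations that agree with a fit to a small clean target sample. These observations also agree with the error of that fit. We ask whether repeating the selection removes this error or can lock it in. For mean shifts independent of the covariates, the answer is decided by the covariate distribution. Among elliptical designs with finite variance, repeated selection recovers the slopes for every shift distribution and almost every cutoff if and only if the covariates are normal or multivariate $t$. For these designs, a target sample of fixed size yields slopes that converge at the parametric rate of the source, whatever the proportion and size of the outliers. The reason is a maximum principle, under which every local minimizer of every redescending population loss has the true slopes. For any other elliptical design and any such loss, an arbitrarily small proportion of outliers can create a local minimizer with arbitrarily wrong slopes. For independent covariates, the laws free of such minimizers are exactly the normal, Pearson type IV and inverse gamma laws.

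## 1 Introduction

Data fusion improves a model for a target population, for which data are scarce, by drawing on a much larger external source. When part of the source is contaminated, a natural safeguard is to let the target decide which external observations to trust. Wang, Wang and Chen (2025) study this idea for linear regression with mean-shift outliers. Their target-guided selection fits the target data by least squares, keeps the external observations with the smallest absolute residuals, and refits on the pooled sample.

However, observations chosen for agreeing with a fit also agree with its mistakes. In the bound of Wang et al., this appears as a factor $Q(\cdot)$ multiplying the error of the target-only estimator, and the factor is close to one at low sampling rates. The obvious remedy is to select again with the new fit and to continue. This can fail. A wrong hyperplane may pass through clean points in one part of the covariate space and through outliers in another, and the points it selects may return the same hyperplane. More external data will not move such a fit.

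In this study we determine when this failure can occur. We place no restriction on the distribution of the mean shifts. The outliers may form the majority, overlap the clean data, or fall into many clusters. We obtain three results.

1. For normal and multivariate $t$ covariates, every local minimizer of every redescending population loss has the true slopes (Theorem 1).
2. No other elliptical design has this property, even for a single loss. We also classify designs with independent coordinates (Theorems 1 and 2).
3. For elliptical designs, repeated selection follows the same dichotomy. With normal or $t$ covariates and almost every cutoff, it is consistent and asymptotically normal from almost every target sample. Otherwise it can be trapped with positive probability (Theorems 3 and 4).

Light tails therefore offer no protection: uniform covariates admit traps, while $t_3$ covariates do not. The two designs in the simulations of Wang et al., normal and $t_3$, both belong to the exceptional family.

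Section 2 reviews earlier work and defines the model. Section 3 treats local minimizers, Section 4 treats repeated selection, and Section 5 concludes. All proofs are in the supplementary material.

## 2 Data Selection under Source Contamination

### 2.1 Overview of Outlier Rejection and Nonconvex Regression

It has long been known that least squares after deleting large residuals retains part of the error of the preliminary fit (Ruppert and Carroll, 1980). Johansen and Nielsen (2013) showed that iteration removes this dependence when the preliminary estimator is already consistent. Iterating with a fixed number of retained points gives the algorithms of Rousseeuw and Van Driessen (2006) and Bhatia, Jain and Kar (2015). For shifts independent of the covariates, Suggala et al. (2019) tolerate a majority of outliers by adapting the thresholds. Convex losses also estimate the slopes consistently in that setting (Carroll and Welsh, 1988; d'Orsi, Novikov and Steurer, 2021). Our question thus concerns the behavior of procedures that discard observations, since identification of the slopes is already settled.

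Such procedures minimize nonconvex criteria. Loh (2017) controls their stationary points near the truth. Mei, Bai and Montanari (2018) prove uniqueness of the stationary point for symmetric noise under a sign condition, which makes the one-dimensional location problem unimodal. Zhang et al. (2019) extend this to a small proportion of outliers that may depend on the covariates. Montanari and Saeed (2026) study Tukey regression in proportional dimension under conditions on the noise. We drop symmetry, unimodality and the bound on the outlier proportion, and we find which designs permit this.

Several of our tools come from elsewhere. Koenderink (1984) used the maximum principle to show that Gaussian blurring creates no new structure in an image, and Duits et al. (2004) discuss the Poisson kernel in the same role. The equation we use for $t$ covariates is the extension equation of Caffarelli and Silvestre (2007). The integration-by-parts identities for Pearson laws are classical (see Diaconis and Zabell, 1991). To our knowledge, these facts have not been used to classify regression designs by their local minima.

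### 2.2 Problem Setup & the Population Objective

Write $x=(1,z^\top)^\top$ with $z\in\mathbb R^d$, and $\beta=(\mu,\theta^\top)^\top$ with intercept $\mu$ and slopes $\theta$. The target data $\mathcal T$, of size $n$, and the external data $\Xi$, of size $N$, follow
$$
y_t=x_t^\top\beta_0+\varepsilon_t\quad(t\in\mathcal T),\qquad
y_e=x_e^\top\beta_0+\gamma_e+\varepsilon_e\quad(e\in\Xi).
$$

**Assumption 1.** The triples $(z_e,\gamma_e,\varepsilon_e)$ are i.i.d. copies of $(z,\gamma,\varepsilon)$, whose three components are independent. The error is $\varepsilon\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$, and $z$ has a finite, nonsingular covariance matrix $\Sigma$.

**Assumption 2.** The target data are independent of the external data, and $n$ is fixed. The target design matrix has full column rank, and given this matrix the target errors have a positive joint density.

Assumption 1 leaves the law of $\gamma$ free. The outlier proportion $p_\gamma=\mathbb P(\gamma\ne0)$ may equal one, and $\gamma$ need not have a mean. Assumption 2 allows as few as $d+1$ target observations. We write $\|\delta\|_\Sigma=(\delta^\top\Sigma\delta)^{1/2}$.

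Penalizing the shifts and profiling them out (She and Owen, 2011; Wang et al., 2025, Proposition 1) gives a fused criterion
$$
\sum_{t\in\mathcal T}(y_t-x_t^\top\beta)^2+\sum_{e\in\Xi}\mathcal H(y_e-x_e^\top\beta).\tag{1}
$$
We call $\mathcal H$ *redescending* if it is continuous, is not constant, and satisfies
$$
0\le\mathcal H_\infty-\mathcal H(t)\le Ce^{-c|t|}
$$
for some constants $\mathcal H_\infty$, $C$ and $c>0$. The $\ell_0$, SCAD and MCP penalties give such losses. Tukey's biweight and Welsch's loss are further examples.

Divided by $N$, criterion (1) converges to the population objective
$$
\mathcal L(b,\delta)=\mathbb E\,g(b+\delta^\top z),\qquad g(w)=\mathbb E\,\mathcal H(\gamma+\varepsilon-w),\tag{2}
$$
where $b=\mu-\mu_0$ and $\delta=\theta-\theta_0$. A cluster of outliers with a common shift lies along a parallel hyperplane, so local minimizers with a wrong intercept are unavoidable. The target data can correct this one parameter. We therefore call a local minimizer of $\mathcal L$ *spurious* if $\delta\neq0$.

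## 3 Local Minimizers of Redescending Losses

### 3.1 A Maximum Principle

Suppose that $z$ is multivariate normal or multivariate $t_\nu$ with $\nu>2$, centered at zero. Then $\mathcal L(b,\delta)=u(b,\|\delta\|_\Sigma)$, where
$$
u(b,s)=\mathbb E\,g(b+sZ)
$$
and $Z$ is a normal or $t_\nu$ variable with unit variance. Whatever the loss and the shifts,
$$
u_{bb}+\kappa\,u_{ss}=\frac{1+\kappa}{s}\,u_s\qquad(s\neq0),\tag{3}
$$
with $\kappa=0$ in the normal case and $\kappa=1/(\nu-2)$ in the $t$ case. At a stationary point the left side vanishes, so the Hessian cannot be positive definite. The strong maximum principle excludes degenerate minima as well.

Some skewed laws satisfy similar equations. Let $\mathcal P$ be the class of laws with finite variance whose density, after an affine change of variable, is proportional to one of
$$
e^{-z^2/2},\qquad (1+z^2)^{-a}e^{c\arctan z},\qquad z^{-a}e^{-1/z}I(z>0).\tag{4}
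$$
These are the normal, Pearson type IV and inverse gamma laws. The second family contains the $t$ laws, at $c=0$.

**Theorem 1.** *Under Assumption 1, suppose that either*

*(I) $z$ is multivariate normal or multivariate $t$; or*

*(II) $z$ has independent coordinates, each with a law in $\mathcal P$.*

*Then, for every redescending loss and every distribution of $\gamma$, the objective $\mathcal L$ has no spurious local minimizer.*

The function $g$ may have any number of local minima, so $\mathcal L$ can be far from unimodal. Theorem 1 says that its local minimizers differ only in their intercepts.

The independence of the shifts and the covariates can be relaxed.

**Proposition 1.** *Let $z$ be multivariate normal or multivariate $t$, and let $\mathcal H$ be redescending. Modify Assumption 1 so that the conditional law of $\gamma$ given $z$ may depend on $B^\top z$ for a fixed matrix $B$, with $\varepsilon$ still independent of $(z,\gamma)$. Then every local minimizer of $\mathbb E\,\mathcal H(y_e-x_e^\top\beta)$ has $\theta-\theta_0$ in the column space of $B$.*

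For example, if the contamination depends on three of the covariates, in any manner, then all remaining slopes are correct at every local minimizer. Li and Duan (1989) proved a conclusion of this kind for global minimizers in single-index models. Proposition 1 applies to all local minimizers of a nonconvex criterion.

### 3.2 Necessity of the Design Conditions

The next theorem shows that neither list in Theorem 1 can be enlarged.

**Theorem 2.** *Under Assumption 1, suppose that $z$ is elliptical or has independent coordinates, and that it satisfies neither (I) nor (II). Fix a redescending loss, a proportion $p_\gamma\in(0,1]$, and numbers $\gamma_b,s_0>0$. There is a distribution of $\gamma$ with $\mathbb P(\gamma\ne0)=p_\gamma$, taking at most five nonzero values, all larger than $\gamma_b$, for which $\mathcal L$ has a local minimizer with $\|\delta\|_\Sigma>s_0$.*

For a symmetric binary covariate, spurious minimizers are easy to see. In that case $\mathcal L=\{g(b+\delta)+g(b-\delta)\}/2$, and the two groups can follow different clusters. Theorem 2 shows that the same failure occurs for smooth log-concave designs such as the logistic, and for designs arbitrarily close to normal. It cannot be prevented by choosing another redescending loss, or by assuming that the outliers are rare and well separated. Within the two classes considered, the normal is the only sub-Gaussian design that avoids it.

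The proof is a separation argument. If no shift distribution produces a spurious minimizer, then all the functions $u$ obey a common second-order equation. This forces the covariate law into $\mathcal P$.

## 4 Transfer Learning with Repeated Selection

### 4.1 Repeated Selection and the Estimator

We now iterate target-guided selection, specifying the subsample by a residual cutoff $\lambda>0$.

**Algorithm 1** (Repeated target-guided selection).

1. Let $\hat\beta^{(0)}$ be the least squares estimator from $\mathcal T$.
2. Given $\hat\beta^{(k)}$, select $\Xi_k=\{e\in\Xi:|y_e-x_e^\top\hat\beta^{(k)}|\le\lambda\}$. Let $\hat\beta^{(k+1)}$ be the least squares estimator from $\mathcal T\cup\Xi_k$.
3. Stop when $\hat\beta^{(k+1)}=\hat\beta^{(k)}$. Return its slopes $\hat\theta$ and the intercept $\hat\mu=n^{-1}\sum_{t\in\mathcal T}(y_t-z_t^\top\hat\theta)$.

Each round that changes the fit strictly decreases (1) with $\mathcal H(t)=\min(t^2,\lambda^2)$. There are finitely many subsamples, so the algorithm stops. It uses no knowledge of $\Sigma$, $\nu$ or the shifts.

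### 4.2 Theoretical Analysis

Let $f$ be the density of $\xi=\gamma+\varepsilon$, and define
$$
\psi(t)=tI(|t|\le\lambda),\qquad \rho(b)=\mathbb P(|\xi-b|\le\lambda),\qquad
Q_\lambda(b)=\frac{\lambda\{f(b+\lambda)+f(b-\lambda)\}}{\rho(b)}.
$$
Here $\rho(b)$ is the sampling rate of a fit with the true slopes and intercept error $b$. Without outliers, $Q_\lambda(0)$ is the function $Q$ of Wang et al. evaluated at $\rho(0)$.

**Theorem 3.** *Under Assumptions 1 and 2, let $z$ be multivariate normal or multivariate $t$, and let $\gamma$ have any distribution. For all but countably many $\lambda$, the following holds for almost every realization of the target data. There is a number $b^*$ with $\mathbb E\psi(\xi-b^*)=0$ and $Q_\lambda(b^*)<1$ such that, conditionally on the target data and as $N\to\infty$,*
$$
\hat\theta\to\theta_0\quad\text{and}\quad\hat\mu\to\mu_0+\frac1n\sum_{t\in\mathcal T}\varepsilon_t\quad\text{almost surely},
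$$
*and*
$$
\sqrt N(\hat\theta-\theta_0)\rightsquigarrow
\mathcal N\left(0,\ \frac{\mathbb E\,\psi(\xi-b^*)^2}{\rho(b^*)^2\{1-Q_\lambda(b^*)\}^2}\,\Sigma^{-1}\right).\tag{5}
$$

Because $n$ is fixed, the starting value is not consistent, and its error may be large. This error affects the limit law of the slopes only through the cluster location $b^*$ on which the algorithm settles. The target sample ends up paying for one parameter instead of $d+1$.

For comparison, Theorem 3 of Wang et al. treats one round. It assumes normal covariates, shifts of order at least $\sqrt{\log N}$, and a subsample smaller than the clean part of the source. Its bound retains a term of order $n^{-1/2}Q$. Our Theorem 3 needs neither a separation of the outliers nor a clean part. It covers the sparse and heavy-tailed shift models of their simulations under both designs, though not their leverage-dependent model.

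Theorem 3 does not follow from Theorem 1 and the avoidance of strict saddles (Lee et al., 2016). Take normal covariates and two distant, equally likely shifts. Place $b$ at their midpoint and minimize $u$ over $s$. Symmetry and (3) give a stationary point with wrong slopes and a positive semidefinite Hessian. We handle saddles of every order by factoring $u$ locally and showing that the selection map shrinks area too slowly for them to attract a set of positive measure.

**Theorem 4.** *Under Assumptions 1 and 2, let $z$, $p_\gamma$, $\gamma_b$ and $s_0$ be as in Theorem 2, and fix $\lambda_0>0$. There is a shift distribution of the form described there such that, for every $\lambda$ in a neighborhood of $\lambda_0$,*
$$
\mathbb P\Big(\liminf_{N\to\infty}\|\hat\theta-\theta_0\|_\Sigma\ge s_0\Big)>0 .
$$

The probability in Theorem 4 may be small, and we give no bound on its size. Theorems 3 and 4 together yield the characterization stated in the abstract.

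**Corollary 1.** *Under Assumptions 1 and 2, let $z$ be elliptical. The slopes from Algorithm 1 are consistent for every shift distribution and almost every cutoff if and only if $z$ is multivariate normal or multivariate $t$.*

**Remark 1.** It matters that the cutoff is held fixed, rather than the retained fraction. Let $d=1$, let $z$ be standard normal, let $\gamma$ be $0$ or $1$ with equal probability, and retain three quarters of the population. First take $\sigma=0$. At the true slope, an optimal selection consists of the nearer cluster and any half of the other, for instance the half with $z>0$. On this selection the residual is not orthogonal to $z$, so changing the slope lowers the trimmed mean square. Adding noise changes the square root of the trimmed sum by at most $\sigma$. Hence, for small $\sigma>0$, even the global minimum is not attained at the true slope.

## 5 Conclusion

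Whether repeated selection can lock in the error of the target fit depends on the covariate law. For normal and $t$ covariates, a maximum principle rules out spurious minimizers, and a fixed target sample is enough to obtain slopes at the rate of the source. Every other elliptical design with finite variance admits a trap.

Our results keep $d$ fixed and give no bound on the number of rounds or on the source size required. Quantitative versions with growing dimension remain open. So does the classification of designs that are neither elliptical nor products.

## A Supplementary Material

All procedures are equivariant under invertible affine changes of $z$. Unless stated otherwise, we take $\mathbb Ez=0$ and $\Sigma=I$. Since $\varepsilon$ is normal and $\mathcal H$ is redescending,
$$
g\text{ is smooth with bounded derivatives},\qquad g<\mathcal H_\infty,\qquad g(w)\to\mathcal H_\infty\text{ as }|w|\to\infty.\tag{S.1}
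$$
In particular, $\mathcal L$ and $u$ are twice continuously differentiable. We write $\tilde Z=(1,Z)^\top$. The positive constants $c$ and $C$ may change between appearances.

### A.1 Mathematical Details of Section 3

#### A.1.1 Lemmas for the proofs

We use the strong maximum principles of Hopf and Nirenberg (Protter and Weinberger, 1967, Chapters 2 and 3). Consider a $C^2$ solution, on an open box, of a homogeneous linear second-order equation with bounded coefficients and no zeroth-order term. Suppose that it attains its minimum in the box. If the equation is uniformly elliptic, the solution is constant. If it is uniformly parabolic, the solution is constant at all times up to and including that of the minimum.

**Lemma S.1.** *Let $Z$ be nondegenerate with finite variance. Its law is in $\mathcal P$ if and only if there are a nonzero polynomial $q\ge0$ of degree at most two and an affine function $\ell$ with*
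$$
\mathbb E\big[\{i\omega q(Z)-\ell(Z)\}e^{i\omega Z}\big]=0\quad\text{for all }\omega\in\mathbb R.\tag{S.2}
$$
*In that case $\mathbb E\{q(Z)\phi''(Z)\}=\mathbb E\{\ell(Z)\phi'(Z)\}$ for every $\phi\in C^2$ with bounded first and second derivatives.*

*Proof.* Let $P$ be the law of $Z$. By uniqueness of Fourier transforms, (S.2) says that $(qP)'=-\ell P$ in the sense of distributions. On each interval where $q>0$, the measure $qP$ therefore has a density proportional to $\exp(-\int\ell/q)$.

After an affine change of variable and a rescaling, $q$ is $1$, $1+z^2$ or $z^2$. The first two cases give the first two families in (4).

If $q=z^2$, the density of $P$ on each half-line is a multiple of $|z|^{-a}e^{\ell(0)/z}$. When $\ell(0)=0$, this function is integrable on neither half-line, which would make $Z$ degenerate. So, after a reflection, $\ell(0)<0$, and integrability forces the density to vanish for $z<0$. Then $qP$ is a smooth function, so $\ell P$, and hence $P$, has no atom at zero. This gives the third family.

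Conversely, each density $p_Z$ in (4) satisfies $(qp_Z)'=-\ell p_Z$ for such a pair $q,\ell$, with $qp_Z$ and $\ell p_Z$ integrable. Integration by parts gives both identities. ∎

Write $q=q_0+q_1z+q_2z^2$ and $\ell=\ell_0+\ell_1z$. Taking $\phi(z)=g(b+sz)$ in Lemma S.1 gives
$$
q_0u_{bb}+q_1u_{bs}+q_2u_{ss}=\frac{\ell_0u_b+\ell_1u_s}{s}\qquad(s\ne0).\tag{S.3}
$$
For the normal and $t$ laws with unit variance, $q=1+\kappa z^2$ and $\ell=(1+\kappa)z$. This proves (3).

**Lemma S.2.** *If the law of $Z$ is in $\mathcal P$ and $g$ satisfies (S.1), then $u(b,s)=\mathbb Eg(b+sZ)$ has no local minimizer with $s\ne0$.*

*Proof.* A linear change of $(b,s)$ puts $Z$ in one of the forms (4). After reflecting $g$ if necessary, it suffices to consider $s>0$. We have
$$
u(b,s)=\int g(b+w)\,s^{-1}p_Z(w/s)\,dw .
$$
For each density in (4), the kernel $s^{-1}p_Z(w/s)$ is holomorphic in $s$ on the sector $|\arg s|<\pi/8$. It has locally uniform integrable majorants, and its $L^1$ norm is bounded on the sector. Thus $u(b,\cdot)$ is real analytic on $(0,\infty)$. It is smaller than $\mathcal H_\infty$ and tends to $\mathcal H_\infty$, so it is not constant on any interval.

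Suppose that $(b^*,s^*)$ is a local minimizer. For the type IV laws, (S.3) is elliptic. For the normal law it is parabolic with time $s$. For the inverse gamma laws it is parabolic with time $b/\ell_0$. In each case, the strong maximum principle makes $u(b^*,\cdot)$ constant on an interval ending at $s^*$, a contradiction. ∎

#### A.1.2 Proofs of Theorem 1 and Proposition 1

**Proof of Theorem 1.** In case (I), $\mathcal L(b,\delta)=u(b,\|\delta\|)$, and Lemma S.2 applies. In case (II), suppose that a local minimizer has $\delta_j\neq0$. Hold the other slopes fixed and replace $g(w)$ by $\mathbb Eg(w+\sum_{i\ne j}\delta_iz_i)$. This function still satisfies (S.1), so Lemma S.2 with $Z=z_j$ gives a contradiction. ∎

**Proof of Proposition 1.** Standardize and rotate so that the shifts depend only on the vector $V$ of the first $m$ coordinates. Suppose that a local minimizer has $\delta^\top z=a^\top V+sW$, where $s>0$ and $W$ is a unit-length linear combination of the remaining coordinates. Put
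$$
g_V(w)=\mathbb E\{\mathcal H(\gamma+\varepsilon-w)\mid V\},\qquad U(b,a,s)=\mathbb E\,g_V(b+a^\top V+sW).
$$
The derivatives of $g_V$ are bounded uniformly in $V$, so $U$ is $C^2$.

In the $t$ case, the conditional density of $W$ given $V$ is proportional to $q^{-(\nu+m+1)/2}$, where $q=1+\kappa\|V\|^2+\kappa W^2$. In the normal case it is standard normal. In both cases, the identity of Lemma S.1 holds conditionally with this $q$ and with $\ell=\{1+(m+1)\kappa\}W$. Taking expectations gives
$$
U_{bb}+\kappa(\Delta_aU+U_{ss})=\{1+(m+1)\kappa\}\,U_s/s .
$$
This equation is elliptic if $\kappa>0$, and parabolic for each fixed $a$ if $\kappa=0$. At the local minimizer, $U(b,a,\cdot)$ is therefore constant on an interval.

The conditional laws of $W$ differ only in scale, so the sector bound in the proof of Lemma S.2 is uniform in $V$. Hence $U(b,a,\cdot)$ is analytic on $(0,\infty)$. It is smaller than $\mathcal H_\infty$ and tends to $\mathcal H_\infty$, which is a contradiction. ∎

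#### A.1.3 Proof of Theorem 2

Some standardized coordinate $Z$ has a law outside $\mathcal P$. For independent coordinates this is the hypothesis. For elliptical designs, the symmetric members of $\mathcal P$ are the normal and $t$ laws, and a spherical law is determined by one marginal.

Let $h(w)=\mathbb E\mathcal H(\varepsilon-w)-\mathcal H_\infty$. This is a Schwartz function. Its Fourier transform $\hat h$ is analytic in a strip and is nonzero at the origin, so its real zeros are isolated. A shift equal to $t$ contributes $\mathbb Eh(b+sZ-t)$ to $u-\mathcal H_\infty$. Fix $s_1>s_0$, and collect the gradient and Hessian of this contribution at $(b,s)=(0,s_1)$:
$$
J(t)=\Big(\mathbb E\{\tilde Z\,h'(s_1Z-t)\},\ \mathbb E\{\tilde Z\tilde Z^\top h''(s_1Z-t)\}\Big).
$$
The function $J$ takes values in a five-dimensional space. It is continuous and integrable, and $\int J(t)\,dt=0$.

We claim that some finite nonnegative combination of values of $J$ equals $(0,H)$ with $H$ positive definite. Suppose not. Then the convex cone generated by the $J(t)$ is disjoint from the convex cone $\{(0,H):H\succ0\}$. There is consequently a nonzero linear functional $(v,S)$ that is nonpositive on the first cone and nonnegative on the second. The latter property gives $S\succeq0$. The function $t\mapsto\langle(v,S),J(t)\rangle$ is continuous, nonpositive and has integral zero, so it vanishes. With $q(Z)=\tilde Z^\top S\tilde Z$, this reads
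$$
\mathbb E\{q(Z)h''(s_1Z-t)+v^\top\tilde Z\,h'(s_1Z-t)\}=0\quad\text{for all }t .
$$
Multiply by $e^{i\omega t}$, integrate, and divide by $i\omega\hat h(\omega)$. By continuity,
$$
\mathbb E\big[\{i\omega q(Z)+v^\top\tilde Z\}e^{i\omega s_1Z}\big]=0\quad\text{for all }\omega .
$$
If $S=0$, then $v\neq0$ and $v^\top\tilde Z=0$ almost surely, which is impossible. Otherwise (S.2) holds with $\ell(Z)=-s_1v^\top\tilde Z$, contrary to Lemma S.1. The claim follows.

By Carathéodory's theorem for cones, five values of $t$ suffice. Normalize their weights to obtain the law of a variable $\gamma_1$. Then $u_1(b,s)=\mathbb Eh(b+sZ-\gamma_1)$ has zero gradient and a positive definite Hessian at $(0,s_1)$.

Let $\gamma=D+\gamma_1$ with probability $p_\gamma$, and $\gamma=0$ otherwise. Then
$$
u(D+b,s)=\mathcal H_\infty+p_\gamma u_1(b,s)+(1-p_\gamma)\,\mathbb Eh(D+b+sZ).
$$
As $D\to\infty$, the last term and its first two derivatives tend to zero on bounded sets, by dominated convergence. For large $D$, all nonzero shifts exceed $\gamma_b$, and $u$ has a stationary point $(b^*,s^*)$ with $s^*>s_0$ and a positive definite Hessian.

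In the elliptical case, every $(b^*,\delta)$ with $\|\delta\|=s^*$ is a local minimizer of $\mathcal L$. In the independent case, give $Z$ the slope error $s^*$ and the other coordinates slope error zero. These coordinates are centered and independent of $Z$. The gradient of $\mathcal L$ therefore vanishes, and its Hessian is block diagonal with positive definite blocks $\nabla^2u$ and $u_{bb}I_{d-1}$. ∎

### A.2 Mathematical Details of Section 4

In this section we rescale the loss to $\mathcal H(t)=\frac12\min(t^2,\lambda^2)$. The density $f$ is positive and real analytic, and
$$
g'(w)=-\int_{-\lambda}^{\lambda}t\,f(w+t)\,dt,\qquad g''(w)=\rho(w)\{1-Q_\lambda(w)\}.\tag{S.4}
$$
With $\eta=\beta-\beta_0$, the population version of one round is
$$
\Phi(\eta)=\eta-\big[\mathbb E\{xx^\top\rho(x^\top\eta)\}\big]^{-1}\nabla\mathcal L(\eta).
$$
Let $z$ be spherical and $v$ a unit vector. Invariance under $z\mapsto2(v^\top z)v-z$ shows that $\Phi(b,sv)=(b',s'v)$, where $(b',s')=M(b,s)$ and
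$$
M(\zeta)=\zeta-G(\zeta)^{-1}\nabla u(\zeta),\qquad G(b,s)=\mathbb E\{\tilde Z\tilde Z^\top\rho(b+sZ)\}.
$$
The matrix $G$ is continuous and positive definite. The inequality $\mathcal H(t')\le\mathcal H(t)+\frac12I(|t|\le\lambda)(t'^2-t^2)$ gives
$$
u(M\zeta)\le u(\zeta)-\tfrac12(M\zeta-\zeta)^\top G(\zeta)(M\zeta-\zeta).\tag{S.5}
$$
At a stationary point of $u$, the map $M$ is differentiable, with
$$
DM=I-G^{-1}\nabla^2u=G^{-1}\,\mathbb E\{\tilde Z\tilde Z^\top(\rho Q_\lambda)(b+sZ)\}.\tag{S.6}
$$
The eigenvalues of this matrix are positive. The same calculation applies to $\Phi$ for any design. At a stationary point $(b^*,0)$, we have $\nabla^2u=g''(b^*)I$ and $DM=Q_\lambda(b^*)I$.

#### A.2.1 Lemmas for the proofs

In these lemmas, $Z$ is normal or $t$. Writing $u$ and $G$ as integrals against $s^{-1}p_Z\{(w-b)/s\}$ shows, as in Lemma S.2, that $u$, $G$ and $M$ are real analytic on $\{s\neq0\}$. "Null" refers to Lebesgue measure.

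**Lemma S.3.** *The preimage under $M$ of a null set is null.*

*Proof.* The map $M$ commutes with $s\mapsto-s$ and preserves the axis $s=0$. If its Jacobian determinant vanished identically on $\{s>0\}$, its whole image would be null by Sard's theorem. Now let $b^*$ minimize $g$. The map $M$ is continuous and has an invertible derivative at $(b^*,0)$, so its image contains a neighborhood of that point by Brouwer's theorem. The analytic Jacobian determinant therefore vanishes only on a null set. Away from this set and the axis, $M$ is a local diffeomorphism. ∎

**Lemma S.4.** *Every stationary point $\zeta^*=(b^*,s^*)$ of $u$ with $s^*\neq0$ is isolated. Near it,*
$$
u-u(\zeta^*)=\varphi_1\cdots\varphi_m,\qquad m\ge2,
$$
*where each $\varphi_i$ is real analytic, $\varphi_i(\zeta^*)=0$ and $\nabla\varphi_i(\zeta^*)\ne0$.*

*Proof.* By Lemma S.2, $u$ is not locally constant. We first find local coordinates $(t,\tau)$, with weights $1$ and $j\in\{1,2\}$, in which the Taylor terms of $u-u(\zeta^*)$ of lowest weight $k$ form a polynomial
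$$
P=c_0\,t^e\prod_i(\tau-a_it^j),\qquad c_0\ne0,\quad e\in\{0,1\},\tag{S.7}
$$
with distinct real $a_i$.

If $\kappa>0$, take $j=1$ and the coordinates $(b-b^*,(s-s^*)/\sqrt\kappa)$. By (3), $P$ is a homogeneous harmonic polynomial. It is thus a product of distinct real linear forms, and a rotation gives (S.7) with $e=0$.

If $\kappa=0$, take $j=2$, $t=b-b^*$ and $\tau=s^2-s^{*2}$. Then (3) reads $u_\tau=u_{tt}/2$, and $P$ solves the same equation. It is therefore a multiple of the heat polynomial $(-\tau)^{k/2}\mathrm{He}_k(t/\sqrt{-\tau})$. The zeros of the Hermite polynomial $\mathrm{He}_k$ are real, simple and symmetric, which gives (S.7).

By the weighted Euler identity, $\nabla P$ can vanish only where $P$ does. By (S.7), it then vanishes only at the origin. Rescaling by $(t,\tau)\mapsto(Rt,R^j\tau)$ with $R\to0$ shows that $\zeta^*$ is an isolated stationary point.

The function $t^{-k}\{u(t,t^jw)-u(\zeta^*)\}$ is analytic and equals $c_0\prod_i(w-a_i)$ at $t=0$. The implicit function theorem gives analytic curves $\tau=t^jw_i(t)$, with $w_i(0)=a_i$, on which $u=u(\zeta^*)$. The curves are distinct, so $\prod_i\{\tau-t^jw_i(t)\}$ divides $u-u(\zeta^*)$. The quotient has lowest-weight part $c_0t^e$. If $e=0$, we absorb it into another factor. If $e=1$, it is a further factor with nonzero gradient. Stationarity forces $m\ge2$. ∎

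**Lemma S.5.** *If $\zeta^*$ is a stationary point with $s^*\neq0$, then $\{\zeta:M^k\zeta\to\zeta^*\}$ is null.*

*Proof.* Choose affine coordinates with $\zeta^*=0$ and $G(0)=I$, and subtract a constant so that $u(0)=0$. Write $H=\nabla^2u$ and $H_0=H(0)$. By (S.6) and Lemma S.4, there is a small closed disc $B$ about the origin on which $M$ is a diffeomorphism and which contains no other stationary point. Let
$$
W=\{\zeta\in B\setminus\{0\}:\ M^k\zeta\in B\text{ for all }k,\ M^k\zeta\to0\}.
$$
By Lemma S.3, it suffices to show that $W$ is null. Note that $M(W)\subset W$, and that $u>0$ on $W$ by (S.5).

If $H_0$ has a negative eigenvalue, then $DM(0)$ has an eigenvalue above one. The center-stable manifold theorem (Shub, 1987, Theorem III.7) places all points whose orbits stay in a small enough $B$ on a $C^1$ manifold of dimension at most one. We may therefore assume $H_0\succeq0$.

*Step 1: a Jacobian bound.* We show that, for small enough $B$ and some $a\in(0,1)$,
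$$
\det DM(\zeta)\ge\{u(M\zeta)/u(\zeta)\}^a\qquad(\zeta\in W).\tag{S.8}
$$
As $\zeta\to0$,
$$
DM=I-G^{-1}H+O(\|\nabla u\|),\qquad
u\circ M=u-\|\nabla u\|^2+\tfrac12\nabla u^\top H_0\nabla u+o(\|\nabla u\|^2).\tag{S.9}
$$

Suppose first that $m=2$ in Lemma S.4. Then $H_0$ equals $\nabla\varphi_1\nabla\varphi_2^\top+\nabla\varphi_2\nabla\varphi_1^\top$ at the origin. Since $H_0\succeq0$, these two gradients point in the same direction. The eigenvalues of $H_0$ are thus $0$ and $\alpha=2\nabla\varphi_1(0)^\top\nabla\varphi_2(0)>0$, and (S.6) gives $\alpha<1$. Moreover,
$$
\|\nabla u\|^2=\|\varphi_2\nabla\varphi_1+\varphi_1\nabla\varphi_2\|^2\ge4u\,\nabla\varphi_1^\top\nabla\varphi_2=\{2\alpha+o(1)\}u .
$$
By (S.9), $u\circ M/u\le(1-\alpha)^2+o(1)$, while $\det DM=1-\alpha+o(1)$. So (S.8) holds with $a=3/4$.

Suppose next that $m\ge3$, so that $H_0=0$. On $\{u>0\}$, put $\Lambda=u\sum_i\varphi_i^{-2}$. Logarithmic differentiation gives
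$$
\nabla u=u\sum_i\frac{\nabla\varphi_i}{\varphi_i},\qquad
H=\frac{\nabla u\nabla u^\top}{u}-u\sum_i\frac{\nabla\varphi_i\nabla\varphi_i^\top}{\varphi_i^2}+u\sum_i\frac{\nabla^2\varphi_i}{\varphi_i}.
$$
Each $\varphi_i$ tends to zero, while its gradient does not. Hence
$$
\|\nabla u\|=o(\Lambda),\qquad \frac{\|\nabla u\|^2}{u}+\|H\|\le C\Lambda,\qquad \operatorname{tr}H\le\frac{\|\nabla u\|^2}{u}-2c\Lambda .
$$
Since $H\to0$ and $G\to I$, it follows that
$$
\det DM=1-\operatorname{tr}H+o(\Lambda)\ge1-\frac{\|\nabla u\|^2}{u}+c\Lambda\ge1-a_0\frac{\|\nabla u\|^2}{u}
$$
for some $a_0\in(0,1)$. On the other hand, (S.9) and the inequality $t^a\le1-a(1-t)$ give
$$
(u\circ M/u)^a\le1-\{a+o(1)\}\frac{\|\nabla u\|^2}{u}.
$$
So (S.8) holds for any fixed $a\in(a_0,1)$.

*Step 2: comparing areas.* Let $W_0=W\setminus M(W)$. The sets $M^kW_0$, $k\ge0$, are disjoint by injectivity. They cover $W$, because along an infinite backward orbit in $W$, (S.5) would increase $u$ by at least a fixed amount at each step. It therefore suffices to show that $W_0$ is null.

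For $\zeta\in W_0$, write $\zeta_k=M^k\zeta$ and $u_k=u(\zeta_k)$. By (S.8), $\det DM^k(\zeta)\ge cu_k^a$. Let $0<R<\|\zeta\|$, and let $K$ be the first index from which the orbit stays in the closed disc $B_R$ of radius $R$. Then $u_K\le CR^2$. Also $\|\zeta_K\|\ge cR$, because $\|\zeta_{K-1}\|>R$ and $M$ is bi-Lipschitz on $B$. The Cauchy–Schwarz inequality and (S.5) give
$$
cR^2\le\Big(\sum_{k\ge K}\|\zeta_{k+1}-\zeta_k\|\Big)^2
\le C\sum_{k\ge K}u_k^a\sum_{k\ge K}\frac{u_k-u_{k+1}}{u_k^a}
\le Cu_K^{1-a}\sum_{k\ge K}u_k^a ,
$$
where the second sum was bounded by $\int_0^{u_K}t^{-a}dt$. Thus $\sum_{k\ge K}u_k^a\ge cR^{2a}$, with $c$ independent of $\zeta$ and $R$. By a change of variables,
$$
\pi R^2\ge\sum_k|M^kW_0\cap B_R|
=\int_{W_0}\sum_kI(\zeta_k\in B_R)\det DM^k(\zeta)\,d\zeta
\ge cR^{2a}\,|W_0\setminus B_R| .
$$
Since $a<1$, letting $R\to0$ gives $|W_0|=0$. ∎

**Lemma S.6.** *For all but countably many $\lambda$, the functions $g'$ and $g''$ have no common zero.*

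*Proof.* Regard $A(b,\lambda)=-g'(b)$ as an analytic function of both arguments. Then $A_b=-g''$ and $A_\lambda=\lambda\{f(b+\lambda)-f(b-\lambda)\}$. Consider a point where $A=A_b=0$.

If $A_\lambda\ne0$, the zero set of $A$ is locally the graph of an analytic function of $b$, and $\lambda$ is a critical value of that function. Countably many such graphs cover these points, and each has countably many critical values.

If $A_\lambda=0$, then (S.4) gives $f(b+\lambda)=f(b-\lambda)=F$, where $F(b,\lambda)=\rho(b)/(2\lambda)$. Differentiating $F$ shows that $F_b=F_\lambda=0$ at this point. A real analytic function on an open set has countably many critical values (Souček and Souček, 1972). The nonconstant analytic function $f$ takes each value at countably many points. So $b\pm\lambda$ lie in a fixed countable set, which leaves countably many values of $\lambda$. ∎

#### A.2.2 Proof of Theorem 3

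Fix $\lambda$ as in Lemma S.6.

*Population iterates.* Stationary points on the axis $s=0$ have a nonsingular Hessian. With Lemma S.4, this shows that all stationary points of $u$ are isolated, and hence countable. We have $u<\mathcal H_\infty$, and $u\to\mathcal H_\infty$ at infinity because $Z$ has no atoms. By (S.5), every orbit of $M$ is bounded and its steps tend to zero. Its limit set is then connected and consists of stationary points, so the orbit converges.

Limits off the axis attract only a null set, by Lemma S.5. If $(b^*,0)$ is stationary and $Q_\lambda(b^*)>1$, then $M$ increases the distance to this point nearby. An orbit converging to it must reach it in finitely many steps, and such starting points form a null set by Lemma S.3. The case $Q_\lambda(b^*)=1$ is excluded by Lemma S.6.

The starting error $\eta_0=\hat\beta^{(0)}-\beta_0$ has a density by Assumption 2. Hence, for almost every target sample,
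$$
\Phi^k(\eta_0)\to\eta^*=(b^*,0),\qquad g'(b^*)=0,\qquad Q_\lambda(b^*)<1 .
$$
We condition on such a target sample.

*Sample iterates.* One round of Algorithm 1 is $\Phi_N(\eta)=\eta+G_N(\eta)^{-1}\Psi_N(\eta)$, where
$$
\begin{aligned}
NG_N(\eta)&=\sum_{t\in\mathcal T}x_tx_t^\top+\sum_{e\in\Xi}x_ex_e^\top I(|\xi_e-x_e^\top\eta|\le\lambda),\\
N\Psi_N(\eta)&=\sum_{t\in\mathcal T}x_t(\varepsilon_t-x_t^\top\eta)+\sum_{e\in\Xi}x_e\psi(\xi_e-x_e^\top\eta).
\end{aligned}
$$
The indicator and $\psi$ have bounded variation, and their arguments range over a finite-dimensional space of functions. The external summands therefore form classes of VC type, with envelopes $\|x\|^2$ and $\lambda\|x\|$. Both classes are Glivenko–Cantelli, and the second is Donsker (van der Vaart, 1998, Theorems 19.13 and 19.14). Consequently,
$$
\Phi_N\to\Phi\quad\text{uniformly on compact sets, almost surely}.\tag{S.10}
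$$

Since $D\Phi(\eta^*)=Q_\lambda(b^*)I$, the map $\Phi$ sends every small closed ball about $\eta^*$ into its interior. Fix such a ball, and choose $k$ with $\Phi^k(\eta_0)$ in its interior. By (S.10), for large $N$ the ball contains $\Phi_N^k(\eta_0)$ and is invariant under $\Phi_N$. It therefore contains the terminal value $\hat\eta$. Thus $\hat\eta\to\eta^*$ almost surely, which gives the limits of $\hat\theta$ and $\hat\mu$.

*Limit law.* The terminal value solves $\Psi_N(\hat\eta)=0$, and the target contributes $O(1/N)$ to this equation. The map $\eta\mapsto x\psi(\xi-x^\top\eta)$ is continuous in $L^2$. Asymptotic equicontinuity for Donsker classes (van der Vaart, 1998, Lemma 19.24) gives
$$
\sqrt N\,\nabla\mathcal L(\hat\eta)=\frac1{\sqrt N}\sum_{e\in\Xi}x_e\psi(\xi_e-b^*)+o_P(1).
$$
Finally, $\nabla\mathcal L(\eta^*)=0$ and $\nabla^2\mathcal L(\eta^*)=g''(b^*)I$ with $g''(b^*)>0$. The central limit theorem and (S.4) yield (5) after returning to the original coordinates. ∎

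#### A.2.3 Proof of Theorem 4

Apply the construction in the proof of Theorem 2 to the loss with cutoff $\lambda_0$. The resulting stationary point $(b^*,s^*)$ of $u$ has a positive definite Hessian and $s^*>s_0$. By (S.4), $g'$ and $g''$ depend continuously on $\lambda$ in the supremum norm, so such a point exists for all $\lambda$ near $\lambda_0$.

In the elliptical case, (S.6) shows that $DM$ at this point is self-adjoint for the inner product defined by $G$, with eigenvalues in $(0,1)$. Hence $M$ maps a small closed ellipse $E\subset\{s>s_0\}$ into its interior. It follows that $\Phi$ maps the compact set
$$
\mathcal K=\{(b,\delta):(b,\|\delta\|)\in E\}
$$
into its interior. In the independent case, $\mathcal L$ itself has a positive definite Hessian at the spurious minimizer. The same argument then gives an ellipsoid $\mathcal K\subset\{\|\delta\|>s_0\}$ that $\Phi$ maps into its interior.

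The proof of (S.10) used only the finite, nonsingular covariance of $z$. So, almost surely, $\Phi_N(\mathcal K)\subset\mathcal K$ for all large $N$. By Assumption 2, $\hat\beta^{(0)}-\beta_0$ lies in $\mathcal K$ with positive probability. On that event, all iterates remain in $\mathcal K$ for large $N$. ∎
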